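\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}

\title{A short proof of identifiability for deep generative models\\with Gaussian mixture priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the identifiability theorems of Kivva, Rajendran, Ravikumar and Aragam for generative models with a Gaussian mixture prior and a piecewise affine decoder. The proof covers their whole hierarchy: the prior, its coordinates, the multivariate discrete state, and the decoder. For the decoder, we whiten the priors, after which the change of latent variables and its inverse are both $1$-Lipschitz. For the discrete state, we record the coordinates in which two mixture components differ; the minimal nonempty sets that arise correspond exactly to the hidden variables. This replaces an appeal to a separate structure learning theorem and shows that a maximality assumption can be dropped.
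\end{abstract}

\section{Introduction}

Deep generative models are often trained for the sake of their latent representations. Such a representation can only be interpreted if the distribution of the data determines it, up to ambiguities that are understood. In general it does not \citep{hp99}, and a common remedy is to observe an auxiliary variable alongside the data \citep{ivae}. \citet{kivva22} showed that nothing extra has to be observed when the prior is a Gaussian mixture and the decoder is piecewise affine. Their proof occupies four appendices, and its last stage rests on the main theorem of an earlier paper \citep{kivva21}.

In this paper, we prove the same results by four short arguments. Apart from elementary probability and linear algebra, the only fact we quote is that the zero set of a nonzero real analytic function has measure zero.

\paragraph{Overview}
The model is
\begin{equation}\label{eq:model}
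\Pr(U=u)=\lambda_u,\qquad [Z\mid U=u]\sim\gamma_u=\N(\mu_u,\Sigma_u),\qquad X=f(Z)+\varepsilon,
\end{equation}
where $U$ is discrete, $Z\in\R^m$, $X\in\R^n$, $m\le n$, and $f$ is piecewise affine. Only $X$ is observed. Table~\ref{tab} lists what can be recovered and why.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Assumptions & What is identified & Argument & Appendix\\
\midrule
(F2) & law of $Z$, up to an affine map & compare total masses & \ref{app:prior}\\
(F4), continuity & $f$, up to an affine map & whitening, triangle inequality & \ref{app:decoder}\\
(F2), (P2) & the axes of the prior & one matrix identity & \ref{app:axes}\\
(F2), (P2), (P3) & the variables $U_i$ and their law & minimal difference sets & \ref{app:state}\\
\bottomrule
\end{tabular}
\caption{The hierarchy and its proof. The assumptions are stated in Section~\ref{sec:main}.}\label{tab}
\end{table}

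\paragraph{Contributions}
The theorem is due to \citet{kivva22}. Our contribution is the proof, which simplifies theirs in three main places:
\begin{enumerate}
\item The decoder is identified by comparing distances, with no analysis of how neighboring affine pieces meet (Proposition~\ref{prop:decoder}).
\item The structure of $U$ is read off from a single formula, with no use of the reconstruction theorem of \citet{kivva21} or of maximality (Proposition~\ref{prop:state}).
\item The analytic continuation step is done once, on sets of positive measure, so that generic points and local inverses are not needed (Lemma~\ref{lem:branch}).
\end{enumerate}

\paragraph{Related work}
Identifiability of finite Gaussian mixtures is classical \citep{teicher,ys}. The idea of continuing the observed density analytically and counting preimages by its total mass belongs to \citet{kivva22}. \citet{wu} expresses it as an identity between sums over active branches, and our Lemma~\ref{lem:branch} is a measurable version of that identity.

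The later work we know of either reuses the original argument or changes the hypotheses. \citet{brwl} apply the original rigidity lemma to switching dynamical systems. \citet{xlm} allow singular covariances, for continuous injective decoders and under a genericity assumption on the mixture. \citet{wu} identifies discontinuous and non-injective decoders when $m=n$, under conditions that exclude symmetries and coincidences among the parameters. The theorem proved here has neither kind of condition. Appendix~\ref{app:compare} compares the proofs step by step and credits the remaining ingredients.

\section{Preliminaries}

\paragraph{Generative model}
Write $[d]=\{1,\dots,d\}$, and let $U=(U_1,\dots,U_k)$ take values in $\Omega=[d_1]\times\dots\times[d_k]$. The noise $\varepsilon$ is independent of $(U,Z)$ and has a known Gaussian law, with $\varepsilon=0$ allowed. We keep the assumption labels of \citet{kivva22}.
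\begin{itemize}[leftmargin=3em]
\item[(P1)] The law of $Z$ is $P=\sum_{u\in\Omega}\lambda_u\gamma_u$, where every $\lambda_u$ is positive and every $\Sigma_u$ is positive definite.
\item[(F1)] The decoder $f$ is \emph{piecewise affine}: $\R^m$ is partitioned into nonempty Borel sets $C_i$, only finitely many of which meet any bounded set, and $f$ agrees on $C_i$ with an affine map $a_i:\R^m\to\R^n$.
\end{itemize}
We call the $C_i$ \emph{cells} and the $a_i$ \emph{branches}. There are at most countably many. Any locally finite polyhedral partition qualifies, so ReLU and leaky ReLU networks are included. Positive definiteness is also assumed in the original proof \citep[Appendix C.1]{kivva22}, and Example~\ref{ex:singular} shows that it cannot be omitted. A model is \emph{reduced} if distinct states $u$ have distinct components $\gamma_u$.

\paragraph{Identifiability}
We compare two models with the same law of $X$, and mark the objects of the second with primes. The characteristic function of $\varepsilon$ has no zeros, so dividing by it gives an equality of pushforward measures,
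\begin{equation}\label{eq:same}
f_\sharp P=f'_\sharp P'.
\end{equation}
Identifiability up to a class of transformations means that any two such models satisfying the stated assumptions differ by a member of that class. We say that $h$ \emph{carries} $P$ to $P'$ if $h_\sharp P=P'$.

\paragraph{Two standard facts}
\begin{itemize}[leftmargin=3em]
\item[(S1)] A real analytic function on $\R^m$ that vanishes on a set of positive Lebesgue measure vanishes everywhere \citep[see][]{mityagin}.
\item[(S2)] An affine map on $\R^m$ that is injective on a Borel set of positive measure is injective. Otherwise, each line parallel to a fixed nonzero kernel vector would meet the set at most once, and the set would be null by Fubini's theorem.
\end{itemize}

\section{Main results}\label{sec:main}

\subsection{Assumptions on $f$}

An \emph{$m$-flat} is an $m$-dimensional affine subspace of $\R^n$, equipped with its $m$-dimensional Lebesgue measure. A subset of $\R^n$ is \emph{negligible} if it meets every $m$-flat in a null set.
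\begin{itemize}[leftmargin=3em]
\item[(F2)] $f$ is \emph{weakly injective}: the set of points with infinitely many preimages is negligible, and the set of points with exactly one preimage is not.
\item[(F4)] $f$ is injective.
\end{itemize}

\begin{remark}\label{rem:ball}
\citet{kivva22} phrase the unique preimage condition through an open ball $B$ in which every point of $f(\R^m)$ has one preimage. This ball must be understood to have positive probability under $f_\sharp P$ (Example~\ref{ex:ball}); for continuous $f$, that just means it meets the image. Their condition then implies ours. Indeed, some cell meets $f^{-1}(B)$ in a set of positive measure. Its branch is injective by (S2), so the image of that set is not negligible.
\end{remark}

\subsection{Assumptions on $Z$}

Let $N_i\subseteq[m]$ be the \emph{neighborhood} of $U_i$, the set of $t$ for which $Z_t$ and $U_i$ are dependent given $(U_j)_{j\ne i}$. The \emph{parents} of $Z_t$ are the $U_i$ with $t\in N_i$.
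\begin{itemize}[leftmargin=3em]
\item[(P2)] Every $\Sigma_u$ is diagonal, and for some two components $\gamma_u\neq\gamma_v$ the ratios $(\Sigma_u)_{tt}/(\Sigma_v)_{tt}$, $t\in[m]$, are pairwise distinct.
\item[(P3)] (i) For each $t$, different values of the parents of $Z_t$ give different conditional laws of $Z_t$. (ii) $N_i\not\subseteq N_j$ whenever $i\ne j$.
\end{itemize}
The original (P3) is stronger. It imposes (i) on all subsets of the coordinates, and it also asks that $k$ be maximal.

\subsection{Main identifiability theorem}

\begin{theorem}[{\citealp[Theorems 3.2 and 3.3]{kivva22}}]\label{thm:main}
Suppose that two models of the form \eqref{eq:model} satisfy \textup{(P1), (F1), (F2)} and give the same law of $X$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Some invertible affine map $h:\R^m\to\R^m$ carries $P$ to $P'$. If the models are reduced, then for each such $h$ there is a bijection $\tau:\Omega\to\Omega'$ such that $(\tau(U),h(Z))$ has the law of $(U',Z')$.
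\item If both models satisfy \textup{(P2)}, then each such $h$ is composed of a permutation of the coordinates, a scaling of each coordinate, and a translation.
\item If both models satisfy \textup{(P2)} and \textup{(P3)}, then they are reduced and $k=k'$. After the $U'_i$ are reordered, $d_i=d'_i$ and $\tau(u)=(\tau_1(u_1),\dots,\tau_k(u_k))$ for permutations $\tau_i$ of $[d_i]$.
\item If $f$ and $f'$ are continuous and satisfy \textup{(F4)}, then $h$ can be chosen so that $f=f'\circ h$.
\end{enumerate}
\end{theorem}

Parts (a)--(d) give the corresponding parts of the original Theorem 3.3. With $k=k'=1$, parts (a), (b) and (d) give the original Theorem 3.2. Since (b) and (c) hold for every $h$ in (a), they hold for the map chosen in (d).

\subsection{Counterexamples}

The following examples, all with $m=n=1$, justify the conventions made explicit above.

\begin{ex}[Singular covariances]\label{ex:singular}
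Let $P$ and $P'$ be uniform on $\{0,1,2\}$ and $\{0,1,3\}$, viewed as mixtures with zero variances. Let $f$ be a piecewise affine homeomorphism taking the first set to the second, and let $f'$ be the identity. Then \eqref{eq:same} holds, but no affine map carries $P$ to $P'$.
\end{ex}

\begin{ex}[A ball of probability zero]\label{ex:ball}
We adapt Remark 3.6 of \citet{kivva22}. Let $f=f'$ send $z\neq0$ to $|z|$ and $0$ to $-1$. A small ball around $-1$ contains one point of the image, and that point has one preimage. The priors $\frac12\N(\pm1,1)+\frac12\N(2,1)$ satisfy \eqref{eq:same} and are not affinely equivalent.
\end{ex}

\begin{ex}[One discontinuous decoder]
Let $P=P'=\N(0,1)$ and let $f$ be the identity. Put $f'(z)=-z$ for $|z|<1$ and $f'(z)=z$ otherwise. Both maps are injective and \eqref{eq:same} holds, so (d) needs continuity of both decoders.
\end{ex}

\section{Conclusion}

The proof separates the roles played by the prior. The existence of $h$ in (a) uses only that the two priors have real analytic densities on $\R^m$. Part (d) uses, in addition, only that they have finite second moments. The mixture structure enters when one asks about the latent axes or the discrete state.

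\begin{thebibliography}{99}

\bibitem[Balsells-Rodas et~al.(2024)]{brwl}
C.~Balsells-Rodas, Y.~Wang, and Y.~Li.
On the identifiability of switching dynamical systems.
In \emph{ICML}, 2024. arXiv:2305.15925.

\bibitem[Comon(1994)]{comon}
P.~Comon.
Independent component analysis, a new concept?
\emph{Signal Processing}, 36(3):287--314, 1994.

\bibitem[Hyv\"arinen and Pajunen(1999)]{hp99}
A.~Hyv\"arinen and P.~Pajunen.
Nonlinear independent component analysis: Existence and uniqueness results.
\emph{Neural Networks}, 12(3):429--439, 1999.

\bibitem[Khemakhem et~al.(2020)]{ivae}
I.~Khemakhem, D.~Kingma, R.~Monti, and A.~Hyv\"arinen.
Variational autoencoders and nonlinear ICA: A unifying framework.
In \emph{AISTATS}, 2020.

\bibitem[Kivva et~al.(2021)]{kivva21}
B.~Kivva, G.~Rajendran, P.~Ravikumar, and B.~Aragam.
Learning latent causal graphs via mixture oracles.
In \emph{NeurIPS}, 2021. arXiv:2106.15563.

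\bibitem[Kivva et~al.(2022)]{kivva22}
B.~Kivva, G.~Rajendran, P.~Ravikumar, and B.~Aragam.
Identifiability of deep generative models without auxiliary information.
In \emph{NeurIPS}, 2022. arXiv:2206.10044.

\bibitem[Klindt et~al.(2026)]{klb}
D.~Klindt, Y.~LeCun, and R.~Balestriero.
When does LeJEPA learn a world model?
arXiv:2605.26379, 2026.

\bibitem[Mityagin(2015)]{mityagin}
B.~Mityagin.
The zero set of a real analytic function.
arXiv:1512.07276, 2015.

\bibitem[Parra and Sajda(2003)]{ps}
L.~Parra and P.~Sajda.
Blind source separation via generalized eigenvalue decomposition.
\emph{Journal of Machine Learning Research}, 4:1261--1269, 2003.

\bibitem[Teicher(1963)]{teicher}
H.~Teicher.
Identifiability of finite mixtures.
\emph{Annals of Mathematical Statistics}, 34(4):1265--1269, 1963.

\bibitem[Wu(2026)]{wu}
P.~Wu.
Beyond ICA: Identifiability by symmetry breaking.
arXiv:2607.23182, 2026.

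\bibitem[Xu et~al.(2026)]{xlm}
D.~Xu, S.~Lachapelle, and S.~Magliacane.
Identifiability of potentially degenerate Gaussian mixture models with piecewise affine mixing.
In \emph{AISTATS}, 2026. arXiv:2604.13218.

\bibitem[Yakowitz and Spragins(1968)]{ys}
S.~J. Yakowitz and J.~D. Spragins.
On the identifiability of finite mixtures.
\emph{Annals of Mathematical Statistics}, 39(1):209--214, 1968.

\end{thebibliography}

\appendix

\section{Detailed comparisons}\label{app:compare}

\begin{enumerate}
\item \emph{The prior.} \citet[Appendix C]{kivva22} construct generic points, prove a limit formula for the number of preimages, transfer local invertibility from one decoder to the other, and then compare the priors on a small ball. \citet{wu} obtains identity \eqref{eq:branch} below, and the equality of branch counts, on open chambers, for $m=n$ and finitely many invertible branches. Using sets of positive measure removes the geometry. The same few lines then cover $m<n$, singular branches and infinitely many cells.

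\item \emph{The decoder.} \citet[Lemma D.2]{kivva22} find a wall between two pieces and compare the component means and determinants on its two sides. That argument also has to exclude shears, which fix the wall and have determinant one. Whitening, the usual first step of linear ICA \citep{comon}, makes every piece orthogonal at once, without looking at walls or components. We finish with the classical distance argument for the rigidity of local isometries. For a recent use of its smooth version in identifiability, see \citet[Appendix E]{klb}.

\item \emph{The axes.} We replace matrix square roots and singular value decompositions by the eigenvalue argument for two covariance matrices, which is standard in blind source separation \citep[e.g.][]{ps}.

\item \emph{The discrete state.} The original proof quotes Theorem 3.2 of \citet{kivva21}. That result first recovers the neighborhoods from component counts by inclusion--exclusion, and then labels the components by a separate algorithm. Comparing components through their one-dimensional marginals, and using (P3)(ii) to isolate one hidden variable, are ideas from that paper. Formula \eqref{eq:diff} below gives the neighborhoods and the labels together.
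\end{enumerate}

\section{Proof outline}

Appendix~\ref{app:prior} shows that matching branches of $f$ and $f'$ differ by an affine map carrying $P$ to $P'$. Appendix~\ref{app:decoder} shows that, for continuous injective decoders, one such map works everywhere. Appendices~\ref{app:axes} and~\ref{app:state} concern the priors alone. Throughout, both models satisfy (P1) and (F1), and \eqref{eq:same} holds. For $x\in\R^n$, put
\[
I(x)=\{i: x\in f(C_i)\},\qquad I'(x)=\{j: x\in f'(C'_j)\}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (F2), the points with exactly one preimage under $f$ form a non-null subset of some $m$-flat. The conclusion of Lemma~\ref{lem:branch} therefore holds at one of these points, where $I(x)$ is a singleton. This gives $h$. Lemma~\ref{lem:gauss}, applied to $h_\sharp P=P'$, gives $\tau$ and proves (a). Parts (b), (c) and (d) are Propositions~\ref{prop:axes}, \ref{prop:state} and~\ref{prop:decoder}.
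\end{proof}

\section{Identifiability of $Z$ up to an affine map}\label{app:prior}

\begin{lemma}\label{lem:branch}
Suppose that the points with infinitely many preimages under $f$ or $f'$ form a negligible set, and let $L$ be an $m$-flat. For almost every $x\in L$, the sets $I(x)$ and $I'(x)$ are finite, the branches they index are bijections $\R^m\to L$, and
\begin{equation}\label{eq:branch}
\sum_{i\in I(x)}(a_i)_\sharp P=\sum_{j\in I'(x)}(a'_j)_\sharp P'.
\end{equation}
At such a point, $|I(x)|=|I'(x)|$. In particular, if $I(x)=\{i\}$, then $I'(x)=\{j\}$ for some $j$, and the invertible affine map $(a'_j)^{-1}\circ a_i$ carries $P$ to $P'$.
\end{lemma}

\begin{proof}
A branch either maps $\R^m$ bijectively onto $L$, or its range meets $L$ in a closed null set. Delete these countably many null sets from $L$, and sort the remaining points by the value of $(I(x),I'(x))$. Each class is Borel, because affine bijections preserve Borel sets. Both index sets are finite almost everywhere, and there are only countably many pairs of finite index sets. So almost every $x$ lies in a class $E$ of positive measure whose index sets $I,I'$ are finite.

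For a Borel set $S\subseteq E$, the preimage $f^{-1}(S)$ is the disjoint union of the sets $a_i^{-1}(S)\subseteq C_i$ with $i\in I$, and likewise for $f'$. Hence
\[
\sum_{i\in I}(a_i)_\sharp P(S)=f_\sharp P(S)=f'_\sharp P'(S)=\sum_{j\in I'}(a'_j)_\sharp P'(S).
\]
The two sides of \eqref{eq:branch} have real analytic densities on $L$, and we have just shown that these agree almost everywhere on $E$. By (S1) they agree on all of $L$. Finally, every summand in \eqref{eq:branch} has total mass one, so $|I|=|I'|$.
\end{proof}

The next lemma is classical \citep{teicher,ys}. We include a proof for completeness.

\begin{lemma}\label{lem:gauss}
Distinct Gaussian densities on $\R^m$ are linearly independent. Hence a finite Gaussian mixture determines its distinct components and their total weights.
\end{lemma}

\begin{proof}
Write the densities as positive multiples of $e^{q_1},\dots,e^{q_r}$, where the $q_j$ are distinct polynomials vanishing at $0$. Choose $v$ so that the numbers $q_j(v)$ are distinct. For $i\ne j$, the polynomial $q_i(tv)-q_j(tv)$ is nonconstant in $t$, so it tends to $\pm\infty$ as $t\to+\infty$. In a nontrivial linear combination, one term therefore dominates all the others along this ray, and the combination is not zero.
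\end{proof}

\section{Identifiability of $f$}\label{app:decoder}

\begin{prop}\label{prop:decoder}
If $f$ and $f'$ are continuous and injective, then $f=f'\circ h$ for an invertible affine map $h$ carrying $P$ to $P'$.
\end{prop}

\begin{proof}
\emph{Whitening.} After an affine change of variables in each latent space, we may assume that $P$ and $P'$ have mean zero and identity covariance. If $z\mapsto Az+b$ carries $P$ to $P'$, then $b=0$ and $AA^T=\mathrm{Id}$. So every such map is orthogonal.

\emph{The map $h=(f')^{-1}\circ f$ is piecewise orthogonal.} Almost every $z$ lies in a cell $C_i$ of positive measure, whose branch is injective by (S2). Apply Lemma~\ref{lem:branch} with $L=a_i(\R^m)$ and $x=f(z)$. For almost every $z\in C_i$, it gives an orthogonal map $O=(a'_j)^{-1}\circ a_i$ with $Oz\in C'_j$ and $f'(Oz)=f(z)$.

Fix a closed ball $B$ centered at $0$. If $z\in B$, then $Oz\in B$, so only finitely many pairs $(i,j)$ occur. Thus there are orthogonal maps $O_1,\dots,O_r$ such that the sets
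\[
K_s=\{z\in B: f(z)=f'(O_sz)\},\qquad s\in[r],
\]
cover almost all of $B$. They are closed by continuity, so they cover $B$. Hence $h$ is defined on all of $B$ and equals $O_s$ on $K_s$.

\emph{The map $h$ is $1$-Lipschitz.} For $z,w\in B$, we use induction on the number of sets $K_s$ needed to cover the segment $[z,w]$. Take a set in this cover that contains $z$, and let $y$ be its last point on the segment. Then $|h(z)-h(y)|=|z-y|$, and we are done if $y=w$. Otherwise the remaining sets cover $(y,w]$, and being closed they cover $[y,w]$. By induction,
\[
|h(z)-h(w)|\le|z-y|+|y-w|=|z-w|.
\]

\emph{The map $h$ is linear.} Since $B$ was arbitrary, $h$ is defined and $1$-Lipschitz on $\R^m$. By symmetry, so is its inverse $f^{-1}\circ f'$. Hence $h$ preserves distances. It fixes $0$, so it preserves inner products and is an orthogonal linear map. Finally, evaluating \eqref{eq:same} on $f'(S)$ gives $P(h^{-1}(S))=P'(S)$ for every compact $S$, so $h$ carries $P$ to $P'$.
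\end{proof}

\begin{remark}
Although Theorem~\ref{thm:main} does not need it, injectivity of $f'$ alone suffices when both decoders are continuous and $f$ satisfies (F2). By (S2), $f'_\sharp P'$ gives no mass to affine subspaces of dimension below $m$. So the cells of $f$ of positive measure still have injective branches, and Lemma~\ref{lem:branch} gives $|I(x)|=|I'(x)|\le1$ almost everywhere. As above, $h$ is $1$-Lipschitz and carries $P$ to $P'$. For independent $Z,W\sim P$, we have $\mathbb{E}|h(Z)-h(W)|^2=2m=\mathbb{E}|Z-W|^2$. The Lipschitz bound is therefore an equality almost everywhere, and by continuity everywhere.
\end{remark}

\section{Identifiability of the axes of $Z$}\label{app:axes}

\begin{prop}\label{prop:axes}
Suppose that both models satisfy \textup{(P2)}, and that an invertible map $h(z)=Az+b$ carries $P$ to $P'$. Then $A$ has exactly one nonzero entry in each row and each column.
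\end{prop}

\begin{proof}
Take $u,v$ as in (P2). By Lemma~\ref{lem:gauss}, $A\Sigma_uA^T$ and $A\Sigma_vA^T$ are covariances of components of $P'$, so they are diagonal. The diagonal matrices
\[
R=\Sigma_u\Sigma_v^{-1},\qquad R'=(A\Sigma_uA^T)(A\Sigma_vA^T)^{-1}
\]
satisfy $R'A=AR$, that is, $(R'_{ss}-R_{tt})A_{st}=0$ for all $s,t$. The $R_{tt}$ are distinct, so each row of $A$ has at most one nonzero entry. Since $A$ is invertible, the claim follows.
\end{proof}

\section{Identifiability of multivariate $U$}\label{app:state}

\begin{prop}\label{prop:state}
Suppose that both models satisfy \textup{(P2)} and \textup{(P3)}, and that an invertible affine map $h$ carries $P$ to $P'$. Then the conclusions of Theorem~\ref{thm:main}\textup{(c)} hold.
\end{prop}

\begin{proof}
For $u,v\in\Omega$, let $D(u,v)$ be the set of $t\in[m]$ for which $\gamma_u$ and $\gamma_v$ have different $t$-th marginals. All states have positive probability, so changing a variable that is not a parent of $Z_t$ never changes the $t$-th marginal. This marginal is thus a function of the parents' values, and by (P3)(i) the function is injective. Therefore
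\begin{equation}\label{eq:diff}
D(u,v)=\bigcup_{i:\,u_i\ne v_i}N_i.
\end{equation}
Each $N_i$ is nonempty. For $k\ge2$ this follows from (P3)(ii), and for $k=1$ from the two distinct diagonal Gaussians in (P2). In particular, every $d_i\ge2$ and the model is reduced. Since no $N_i$ contains another, \eqref{eq:diff} shows that
\begin{enumerate}[label=(\Alph*)]
\item the minimal nonempty values of $D$ are exactly the $k$ sets $N_1,\dots,N_k$;
\item $D(u,v)=N_i$ if and only if $u$ and $v$ differ in coordinate $i$ and nowhere else.
\end{enumerate}
The same holds for the second model.

Lemma~\ref{lem:gauss} gives the bijection $\tau$, with $h_\sharp\gamma_u=\gamma'_{\tau(u)}$ and $\lambda_u=\lambda'_{\tau(u)}$. By Proposition~\ref{prop:axes}, $h$ applies an invertible affine map to each coordinate and then permutes the coordinates by some $\pi$. Hence $D'(\tau(u),\tau(v))=\pi(D(u,v))$.

By (A), $k=k'$, and we may reorder the $U'_i$ so that $N'_i=\pi(N_i)$. By (B), changing only coordinate $j$ of $u$ changes only coordinate $j$ of $\tau(u)$. So $\tau(u)_i$ depends on $u_i$ alone, say $\tau(u)_i=\tau_i(u_i)$. Since $\tau$ is a bijection, so is each $\tau_i:[d_i]\to[d'_i]$.
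\end{proof}

\end{document}
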